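# Closed sets in $R^n$ that remain epigraphs under changes of coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar showed that a closed set in $R^n$ is a Lipschitzian epigraph near each boundary point where its Clarke tangent cone has interior. We prove a converse for $n\ge2$: after a generic $C^1$ change of coordinates, the set is not an epigraph of any kind near the remaining boundary points. After almost every polynomial change of degree at most $n+1$, wherever the change is nonsingular, any epigraph that survives is $\frac12$-Hölderian in a suitable direction and its non-Lipschitzian points are isolated. The exponent is sharp. Exactly $2n-1$ fixed smooth coordinate systems are needed to force such points to be isolated.

## 1. INTRODUCTION

Let $C$ be a closed subset of $R^n$, $n\ge2$, and let $x\in C$. A vector $y$ belongs to Clarke's tangent cone $T_C(x)$ if all sequences $x_k\to x$ in $C$ and $t_k\downarrow0$ admit vectors $y_k\to y$ such that $x_k+t_ky_k\in C$. This cone is closed and convex [3, 8], and its polar is the normal cone $N_C(x)$.

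Write $B$ for the closed unit ball. Rockafellar [8, Theorem 2] proved that $y\in\operatorname{int}T_C(x)$ exactly when, for some $\varepsilon,\delta,\lambda>0$,
$$x'+ty'\in C\quad\text{for all }x'\in C\cap(x+\delta B),\ t\in[0,\lambda],\ y'\in y+\varepsilon B.\tag{1.1}$$
He deduced [8, Theorem 3] that at a boundary point the cone has interior exactly when $C$ is *epi-Lipschitzian*, that is, locally the epigraph of a Lipschitzian function in some linear coordinates. By (1.1) the exceptional set
$$\Sigma(C)=\{x\in C\mid \operatorname{int}T_C(x)=\emptyset\}$$
is closed.

One may ask whether a weaker intrinsic hypothesis could yield an epigraph of a rougher kind. Call $C$ *epigraphical* at $x$, in the direction $y\ne0$, if (1.1) holds with $\varepsilon=0$ (cf. the hypertangents in [9]). This says that $C$ is locally the epigraph of a lower semicontinuous function, possibly with infinite values. If moreover $x$ is a boundary point and $x'+ty\in\operatorname{int}C$ whenever $0<t\le\lambda$, the function is locally finite and continuous. That is the segment property used in the theory of Sobolev spaces [5].

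The epi-Lipschitzian property is preserved by $C^1$ diffeomorphisms, as follows from [8] (see also Hofmann, Mitrea and Taylor [6]). Fraenkel [5] observed that the segment property is not, since a cusp can be bent. Ball and Zarnescu [1, Section 7] obtained Lipschitzian portions of continuous boundaries from the presence of $n$ independent epigraphical directions. I know of no earlier description of the sets that stay epigraphical when the coordinates change.

The purpose here is to show how few such sets there are. Being epigraphical in all $C^1$ coordinates is equivalent to being epi-Lipschitzian (Theorem 1). Thus no weaker $C^1$-invariant hypothesis can replace Rockafellar's, even if all regularity is dropped from the conclusion. Smooth coordinates leave a little more room, but for almost every polynomial change of degree at most $n+1$ they allow only isolated singularities with Hölder exponent $\frac12$ (Theorem 2). Two counterexamples show that the exponents in that theorem are the best possible. Finally, for $m$ fixed smooth coordinate systems, $n\le m\le2n-1$, the best attainable local bound on the dimension of $\Sigma(C)$ is $2n-1-m$ (Theorem 3).

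## 2. TANGENT VECTOR FIELDS

A vector field $V$ is *tangent* to $C$ on an open set $U$ if $V(x)\in T_C(x)$ for all $x\in C\cap U$. By convexity, a combination of tangent fields whose coefficients are nonnegative functions is tangent.

A vector $z$ is a *proximal normal* at $x$ if $x$ is a point of $C$ nearest to $x+sz$ for some $s>0$. Limits of proximal normals at points tending to $x$ belong to $N_C(x)$ [3]. We shall use the following standard invariance theorem [3, Section 4; 4, Section 4.3], whose local form follows by multiplying $V$ by a cutoff function.

**LEMMA 1.** *For a locally Lipschitzian field $V$ on $U$, the following are equivalent:*

(a) *$V$ is tangent to $C$ on $U$;*

(b) *$\langle V(x),z\rangle\le0$ for every $x\in C\cap U$ and every proximal normal $z$ at $x$;*

(c) *an integral curve starting in $C\cap U$ stays in $C$ as long as it stays in $U$.*

A *chart* is a $C^1$ diffeomorphism $\varphi$ between open subsets of $R^n$, and *smooth* means $C^\infty$. We write $\varphi(C)$ for the image of the part of $C$ in its domain. The definition of the tangent cone gives
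$$T_{\varphi(C)}(\varphi(x))=\nabla\varphi(x)\,T_C(x).\tag{2.1}$$
Say that $C$ is epigraphical at $x$ *in the chart* $\varphi$ if $\varphi(C)$ is epigraphical at $\varphi(x)$. By (2.1) and Lemma 1, applied to a constant field, this holds with direction $y$ if and only if the field
$$\varphi^*y:\ x'\mapsto\nabla\varphi(x')^{-1}y\tag{2.2}$$
is tangent to $C$ near $x$.

Two of our examples will be reachable sets. Let $S$ be a nonempty compact subset of $\{x_1=0\}$. Let $K$ be a bounded, Hausdorff continuous multifunction on $R^n$ whose values are nonempty compact convex subsets of $\{v_1=1\}$. Put
$$C(S,K)=\{\gamma(t)\mid t\ge0,\ \gamma\text{ Lipschitzian},\ \gamma(0)\in S,\ \dot\gamma\in K(\gamma)\text{ a.e. on }[0,t]\}.$$

**LEMMA 2.** *The set $C=C(S,K)$ is closed. A continuous local selection of $K$ is tangent to $C$. At an isolated point $a$ of $S$ one has $T_C(a)\subset R_+K(a)$.*

*Proof.* The time $t$ is the first coordinate of $\gamma(t)$. Closedness therefore follows from the Arzelà–Ascoli theorem and the convexity of the values of $K$.

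Let $V$ be a continuous selection near $x\in C$, and let $x_k\to x$ in $C$ and $t_k\downarrow0$. Peano's theorem gives integral curves $\gamma_k$ of $V$ starting at $x_k$. They lie in $C$, and $(\gamma_k(t_k)-x_k)/t_k\to V(x)$. Thus $V(x)\in T_C(x)$.

Finally, a point $x\in C$ close to $a$ is reached in a short time, so it can be reached only from $a$. Hence $x-a\in x_1(K(a)+o(1)B)$, which gives the last assertion. ∎

## 3. CONTINUOUSLY DIFFERENTIABLE COORDINATES

Let $\mathcal D$ consist of the mappings $\mathrm{id}+h$, where $h:R^n\to R^n$ is bounded and $C^1$, with $\sup\|\nabla h\|<1$. They are diffeomorphisms of $R^n$, and they form a Baire space in the uniform $C^1$ topology.

**THEOREM 1.** *For each closed set $C$ there is a residual set of $\varphi\in\mathcal D$ such that $C$ is not epigraphical in the chart $\varphi$ at any point of $\Sigma(C)$.*

*Proof.* We first treat one point, say $0\in\Sigma(C)$, and find such a $\varphi$ arbitrarily near the identity. If $0$ is isolated in $C$, the identity will do, so assume it is not.

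We claim that there are points $x_k\in C\setminus\{0\}$ and unit proximal normals $z_k$ at $x_k$ with
$$x_k\to0,\qquad z_k\to z,\qquad z\perp T_C(0).\tag{3.1}$$
Take $y_0$ in the relative interior of $T_C(0)$. Any $z\in N_C(0)$ with $\langle z,y_0\rangle\ge0$ is orthogonal to $T_C(0)$. So if the claim fails, there is an $\varepsilon>0$ such that $\langle z',y_0\rangle\le-\varepsilon$ for all unit proximal normals $z'$ in a punctured neighborhood of $0$.

Lemma 1 then gives $x'+ty\in C$ for $x'\in C$ near $0$, $y\in y_0+\varepsilon B$ and $t$ in a fixed interval $[0,\lambda]$, provided the segment avoids $0$. For $x'\ne0$ this proviso holds for a dense set of $y$, because $n\ge2$. Since $C$ is closed, the conclusion extends to all these $y$, and then to $x'=0$. Thus $y_0\in\operatorname{int}T_C(0)$, a contradiction. This proves (3.1).

Pass to a subsequence with $|x_{k+1}|<|x_k|/4$, so that the balls $x_k+\frac12|x_k|B$ are disjoint. Let $u_k$ run periodically through $\pm e_1,\dots,\pm e_n$, and choose matrices $A_k\to I$ satisfying
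$$A_k^{T}(z+k^{-1}u_k)=z_k\qquad(k\ge2).$$
Let $\chi$ be smooth, supported in $\frac12B$ and equal to $1$ near $0$. Define
$$\varphi(x)=x+\sum_{k\ge k_0}\chi\Big(\frac{x-x_k}{|x_k|}\Big)(A_k-I)(x-x_k).$$
The terms have disjoint supports and their $C^1$ norms tend to zero. For large $k_0$, therefore, $\varphi$ belongs to $\mathcal D$ and is as near the identity as desired. Also $\nabla\varphi(0)=I$ and $\nabla\varphi(x_k)=A_k$ for $k\ge k_0$.

Suppose $\varphi^*y$ is tangent near $0$. Then $y\in T_C(0)$, and for all large $k$,
$$0\ge\langle z_k,A_k^{-1}y\rangle=\langle z+k^{-1}u_k,y\rangle=k^{-1}\langle u_k,y\rangle.$$
This forces $y=0$, as required.

Now, for $x\in\Sigma(C)$ and an integer $j\ge1$, let $F(x,j)$ be the set of $\varphi\in\mathcal D$ for which some $\varphi^*y$ with $|y|=1$ is tangent on the open ball of radius $1/j$ about $x$. This set is closed, since the sphere is compact and each tangent cone is closed. It has empty interior, by the preceding construction applied to $\varphi(C)$ at $\varphi(x)$.

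Remove from $\mathcal D$ all the sets $F(x,j)$, with $x$ in a countable dense subset of $\Sigma(C)$. In any chart the epigraphical points form a relatively open subset of $C$. Hence the remaining mappings have the asserted property. ∎

**COROLLARY 1.** *A closed set is epi-Lipschitzian at a boundary point if and only if it is epigraphical there in every $C^1$ chart.*

*Proof.* Necessity follows from (1.1) and (2.1), and sufficiency from Theorem 1. ∎

*Counterexample 1.* In Corollary 1 it is not enough to use countably many $C^1$ charts, or all $C^2$ charts. Let $\omega$ be continuous and strictly increasing on $[0,\infty)$, with $\omega(0)=0$, and put
$$C=\Big\{x\ \Big|\ x_1\ge0,\ |(x_2,\dots,x_n)|\le\int_0^{x_1}\omega(s)\,ds\Big\}.\tag{3.2}$$
Then $T_C(0)=R_+e_1$ and $\Sigma(C)=\{0\}$. At the other boundary points there is an outward normal $(-\omega(x_1),u)$ with $|u|=1$.

Given a chart $\varphi$ at $0$, let $V=\varphi^*(\nabla\varphi(0)e_1)$ and
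$$\omega_\varphi(t)=\max_{|x|\le2t}|V(x)-e_1|.$$
Since $|x|\le2x_1$ on $C$ near $0$, the field $V$ is tangent near $0$ whenever $\omega_\varphi=o(\omega)$. For countably many charts one can choose a single $\omega$ with this property. For all $C^2$ charts one can take $\omega(t)=t\log(1/t)$ near $0$.

## 4. HÖLDERIAN PROPERTIES

The next theorem shows that isolated singularities like (3.2) are all that a typical polynomial change of coordinates can leave. Fix $d\ge n+1$, and let $\mathcal P$ be the space of polynomial mappings $R^n\to R^n$ of degree at most $d$. Each is regarded as a chart near any point where its Jacobian is nonsingular.

**THEOREM 2.** *For each closed set $C$ there is a set $\mathcal E\subset\mathcal P$, contained in countably many Lipschitzian hypersurfaces, with the following property.*

*Suppose $\varphi\in\mathcal P\setminus\mathcal E$ is nonsingular at a boundary point $x$ of $C$, and $C$ is epigraphical at $x$ in the chart $\varphi$. Let $D$ be the local image of $C$, translated so that $x$ corresponds to $0$. Then there are a unit vector $y$ and a constant $c>0$ such that*
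$$y+c|w|^{n-1}B\subset T_D(w)\quad\text{for all }w\in D\text{ near }0.\tag{4.1}$$
*Furthermore, $D$ coincides near $0$ with the epigraph, in the direction $y$, of a finite function $f$ satisfying*
$$|f(\xi)-f(\xi')|\le c^{-1}|\xi-\xi'|^{1/2}.\tag{4.2}$$
*In particular, $x$ is not an accumulation point of $\Sigma(C)$.*

The set $\mathcal E$ is both null and meager, and it does not depend on $x$. The direction $y$ may differ from the epigraphical direction originally given.

*Proof. The exceptional set.* Let $P$ be any subset of $\mathcal P$. Call $p\in P$ *surrounded* if for every $q\in\mathcal P$ there are $\varepsilon_j\downarrow0$ and $q_j\to q$ with $p+\varepsilon_jq_j\in P$.

The other points of $P$ lie on countably many Lipschitzian hypersurfaces. This is a classical fact about contingents [10, Chapter IX], with a short proof. Such a point $p$ admits an open ball $Q$ with rational data, $0\notin\operatorname{cl}Q$, and a rational $r>0$, such that $p+\varepsilon Q$ misses $P$ for $0<\varepsilon<r$. If two sufficiently close points share $Q$ and $r$, their difference lies in neither the open cone generated by $Q$ nor its negative. These points therefore lie locally on a Lipschitzian graph.

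For open balls $U,Y\subset R^n$ with rational data, let $P(U,Y)$ consist of the $\psi\in\mathcal P$ that are nonsingular on $U$ and for which $\psi^*y'$ is tangent to $C$ on $U$ for some $y'\in Y$. Let $\mathcal E$ be the union, over all $U$ and $Y$, of the points of $P(U,Y)$ that are not surrounded.

Take $\varphi$ and $x$ as in the theorem. Choose $y_0\ne0$ and such a ball $U\ni x$ on which $\varphi^*y_0$ is tangent. Letting $Y$ shrink to $y_0$, we obtain, for each $q\in\mathcal P$, sequences
$$\varepsilon_j\downarrow0,\quad q_j\to q,\quad y_j\to y_0,\qquad(\varphi+\varepsilon_jq_j)^*y_j\text{ tangent to }C\text{ on }U.\tag{4.3}$$

*Taylor expansions of tangent fields.* From now on we work with $D$, and absorb the translation into $\varphi$. Let $\mathcal O$ be the ring of germs of smooth functions at $0$ and $\mathfrak m$ its maximal ideal. Let $\mathcal X$ be the $\mathcal O$-module of germs of smooth vector fields, and $\mathcal T\subset\mathcal X$ the convex cone of germs tangent to $D$.

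For $V\in\mathcal X$, let $\pi V$ be the sum of its Taylor terms of degrees $1,\dots,n$. The range $\mathcal J$ of $\pi$ is finite-dimensional. Its kernel is $R^n+\mathfrak m^{n+1}\mathcal X$, where $R^n$ denotes the constant fields. We claim that
$$\pi(\mathcal T)=\mathcal J.\tag{4.4}$$

Put $h_j=q_j\circ\varphi^{-1}$ and $h=q\circ\varphi^{-1}$. By (4.3) and (2.1), the fields
$$X_j=(I+\varepsilon_j\nabla h_j)^{-1}y_j$$
belong to $\mathcal T$. Since $\pi$ annihilates constants,
$$\pi(X_j/\varepsilon_j)\to-\pi(\nabla h\,y_0).$$
The Taylor polynomial of $h$ of degree $n+1$ can be prescribed arbitrarily by the choice of $q$. Integration in the direction $y_0$ shows that every element of $\mathcal J$ occurs as such a limit. Thus $\pi(\mathcal T)$ is a dense convex subset of $\mathcal J$, which proves (4.4).

*A module of admissible perturbations.* Choose $V_1,\dots,V_s\in\mathcal T$ whose images under $\pi$ are the elements of a basis of $\mathcal J$ and their negatives. Let $V_0$ be a positive multiple of $y_0$, chosen so that $V=V_0+\dots+V_s$ does not vanish at $0$. After rescaling, $y=V(0)$ is a unit vector. Let $\mathcal F$ be the submodule of $\mathcal X$ generated by the $V_i$. Then
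$$V-y\in\mathfrak m^{n+1}\mathcal X,\qquad\mathcal X=\mathcal F+R^n+\mathfrak m^{n+1}\mathcal X.\tag{4.5}$$

The space $\mathcal F+\mathfrak m^{n+1}\mathcal X$ contains the nonzero constant $y$, so its codimension is at most $n-1$. Consequently two consecutive members of the decreasing chain
$$\mathcal F+\mathfrak m^j\mathcal X,\qquad j=0,1,\dots,n,$$
coincide. For some $j\le n-1$, then, the finitely generated module $M=(\mathcal F+\mathfrak m^j\mathcal X)/\mathcal F$ satisfies $\mathfrak mM=M$. Nakayama's lemma gives $M=0$. (This device comes from the theory of finite determinacy [7].) Together with (4.5), it yields
$$\mathfrak m^{n-1}\mathcal X\subset\mathcal F,\qquad\mathcal X=\mathcal F+R^n.\tag{4.6}$$

In particular $V-y\in\mathfrak m\mathcal F$, so that $y=\sum g_iV_i$ with $g_i(0)=1$. Small changes in these coefficients leave them positive near $0$. Hence $y\in\mathcal F$, and
$$\text{for each }W\in\mathcal F\text{ there is an }\eta>0\text{ with }y\pm\eta W\in\mathcal T.\tag{4.7}$$
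Apply this to the finitely many fields $w_i^{n-1}e_l$, which belong to $\mathcal F$ by (4.6). The convexity of $T_D(w)$ gives (4.1).

*The Hölder estimate.* Let $H=y^\perp$. By the second relation in (4.6), there is a linear mapping $L:H\to R^n$ such that the affine field
$$W_u(w)=Lu+\langle w,y\rangle u$$
belongs to $\mathcal F$ for every $u\in H$. Since $y\in\mathcal F$, we may take $L$ with values in $H$. Apply (4.7) to a basis of $H$ and use convexity. We find $\kappa>0$ such that all the fields $y+W_u$ with $|u|\le4\kappa$ are tangent on one neighborhood of $0$.

Starting from $w\in D$ near $0$, follow $y-W_u$ for time $t/2$ and then $y+W_u$ for time $t/2$. By Lemma 1 the motion stays in $D$. Along it the coordinate $\langle\cdot,y\rangle$ increases at unit rate. The terms $Lu+\langle w,y\rangle u$ therefore cancel between the two halves, and the endpoint is
$$w+ty+\Big(\int_{t/2}^t\tau\,d\tau-\int_0^{t/2}\tau\,d\tau\Big)u=w+ty+\tfrac14t^2u.$$
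Write points as $(\xi,\alpha)=\xi+\alpha y$ with $\xi\in H$. We have shown that, for points of a small cylinder $|\xi|\le r$, $|\alpha|\le r$,
$$(\xi,\alpha)\in D,\quad\alpha'\ge\alpha+(|\xi'-\xi|/\kappa)^{1/2}\quad\Longrightarrow\quad(\xi',\alpha')\in D.\tag{4.8}$$

Since $0\in D$, a point of the cylinder belongs to $D$ if $\alpha\ge(|\xi|/\kappa)^{1/2}$. Since $0\notin\operatorname{int}D$, it does not belong to $D$ if $\alpha<-(|\xi|/\kappa)^{1/2}$. Thus
$$f(\xi)=\min\{\alpha\in[-r,r]\mid(\xi,\alpha)\in D\}$$
is defined for small $\xi$ and tends to $0$ with $\xi$. By (4.8), its epigraph agrees with $D$ near $0$, and (4.2) holds after decreasing $c$.

The last assertion of the theorem follows from (4.1) and (2.1). ∎

**COROLLARY 2.** *Let $C$ be compact and epigraphical at every point in every smooth chart. Then $\Sigma(C)$ is finite. Moreover, there are polynomial mappings arbitrarily near the identity that are diffeomorphisms on a neighborhood of $C$ and carry $C$ to a set which is a $\frac12$-Hölderian epigraph near each boundary point.*

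*Proof.* Take $\varphi\notin\mathcal E$ near the identity in $\mathcal P$. It is a chart on a ball containing $C$, and Theorem 2 applies at every boundary point. In particular the compact set $\Sigma(C)$ has no accumulation point. ∎

*Remark.* The exponent $\frac12$ cannot be raised. The set (3.2), with $\omega(t)=t\log(1/t)$ near $0$, is epigraphical in every smooth chart. Its intersection with $rB$ has volume
$$O\big(r^{2n-1}(\log(1/r))^{n-1}\big),$$
and this estimate persists in every chart. A $\theta$-Hölderian epigraph, $0<\theta\le1$, occupies volume at least a constant times $r^{1+(n-1)/\theta}$ in a ball of radius $r$ about a boundary point. Hence $\theta\le\frac12$.

*Counterexample 2.* The exponent $n-1$ in (4.1) cannot be lowered. Put
$$z(s)=\sum_{j=2}^ns^{j-2}e_j,\qquad\rho(x)=|x_1|+\dots+|x_{n-1}|+|x_n|^{n-1}.$$
For $x\in B$ let
$$K(x)=\{v\mid v_1=1,\ |v_j|\le1\text{ for }j\ge3,\ |\langle z(x_n),v\rangle|\le\rho(x)\}.$$
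This is a parallelepiped with continuously varying vertices. Extend $K$ to $R^n$ by retracting onto $B$, and let $C=C(S,K)$ with $S=\{0\}\cup\{e_n/k\mid k\ge2\}$.

We show that $C$ is epigraphical at $0$ in every chart $\varphi\in\mathcal P$ near the identity. Consider the linear mapping that sends $y$ to the Taylor coefficients of orders $0,\dots,n-2$ of
$$s\mapsto\langle z(s),(\varphi^*y)(se_n)\rangle.$$
For the identity it is $y\mapsto(y_2,\dots,y_n)$. For nearby $\varphi$ its kernel therefore contains a vector $y$ near $e_1$.

With this $y$, put $V=\varphi^*y$ and $g(x)=\langle z(x_n),V(x)\rangle$. The function $g$ is small in $C^{n-1}(B)$, and its derivatives of orders $0,\dots,n-2$ along the last axis vanish at $0$. Hence $|g|\le\rho/2$ on $B$. Since $V$ is uniformly near $e_1$, division by its first component makes it a selection of $K$. It is tangent by Lemma 2.

On the other hand, Lemma 2 gives
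$$|\langle z(1/k),v\rangle|\le k^{-(n-1)}v_1\quad\text{for all }v\in T_C(e_n/k).$$
Balls in these cones with bounded centers thus have radii $O(k^{-(n-1)})$. By (2.1), the analogue of (4.1) with any smaller exponent fails for an open set of $\varphi\in\mathcal P$.

## 5. A SHARP BOUND FOR FINITELY MANY CHARTS

In Theorem 2 the charts to be avoided depend on $C$. We now fix the charts before the set is given.

**THEOREM 3.** *Let $U\subset R^n$ be an open ball.*

(a) *If $n\le m\le2n-1$, there exist smooth charts $\varphi_1,\dots,\varphi_m$ on $U$ with the following property. Whenever a closed set $C$ is epigraphical at $a\in C\cap U$ in each of them, $\Sigma(C)$ is contained near $a$ in a semialgebraic set of dimension at most $2n-1-m$.*

(b) *If $n\le m\le2n-2$, then for any smooth charts $\varphi_1,\dots,\varphi_m$ on $U$ there exist a closed set $C$ and a point $a\in C\cap U$ such that each $\varphi_i(C)$ is the epigraph of a continuous function near $\varphi_i(a)$, while $\Sigma(C)$ has Hausdorff dimension at least $2n-1-m$ in every neighborhood of $a$.*

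*Proof.* For nonzero vectors $y_1,\dots,y_m$, write $V_i=\varphi_i^*y_i$. Let $Z_y$ be the set of points where these fields are all defined and fail to span $R^n$.

(a) If the $V_i$ are tangent near $a$, then $\Sigma(C)\subset Z_y$ near $a$, because a convex cone containing a basis has interior (cf. [1, Lemma 7.1]). It suffices to show that almost every $m$-tuple of polynomial mappings of degree at most $2nm+1$ satisfies
$$\dim Z_y\le2n-1-m\quad\text{for all }y.\tag{5.1}$$
One can then choose the tuple with each member near the identity, so that its members are charts on $U$. We use a general position argument and the dimension theory of semialgebraic sets [2, Section 2.8].

If (5.1) fails, some coordinate projection of $Z_y$ to $R^{2n-m}$ has interior. Then $Z_y$ contains infinitely many points at which these $2n-m$ coordinates are rational. Each such point lies on a member of a fixed countable family of affine subspaces of dimension $m-n$.

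Put $p=nm+1$ and fix members $L_1,\dots,L_p$ of this family. Let $\Delta$ be the dimension of the space of tuples $\varphi$. Consider the semialgebraic set of all $(\varphi,y,a_1,\dots,a_p)$ with distinct points $a_j\in L_j\cap Z_y$.

For fixed $y$ and $a_j$, Hermite interpolation in degree $2p-1=2nm+1$ shows that the linear mapping $\varphi\mapsto(\nabla\varphi_i(a_j))_{i,j}$ is surjective. Each mapping $A\mapsto A^{-1}y_i$ is a submersion. The $n\times m$ matrices of rank less than $n$ have codimension $m-n+1$. Our set therefore has dimension at most
$$\Delta-p(m-n+1)+nm+p(m-n)=\Delta-1.$$
Its projection to the space of tuples is null. Taking the union over the countably many choices of the $L_j$ proves (5.1).

(b) We may take $\varphi_1$ to be the identity. The main task is to find $y$ and a smooth submanifold $Z$ through a point $a$ such that
$$Z\subset Z_y,\qquad\dim Z\ge2n-1-m,\qquad V_i(a)\notin T_Z(a)\text{ for all }i.\tag{5.2}$$
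For a point $x$ and a unit vector $z$, define symmetric bilinear forms
$$Q_i(v,v')=\langle z,\nabla\varphi_i(x)^{-1}\nabla^2\varphi_i(x)(v,v')\rangle.$$

*First case: for some $(x,z)$ the $Q_i$ do not all agree on $z^\perp$.* The tuples $(x,z,v_1,\dots,v_m)$ with $|z|=1$ and $v_i\perp z$ form a manifold $M$ of dimension $2n-1+m(n-1)$. Let $M_0$ be the open subset on which, for every $j$,
$$\text{the vectors }(v_i,Q_i(v_j,v_i)),\quad i=1,\dots,m,\quad\text{span }z^\perp\times R.\tag{5.3}$$

To see that $M_0\ne\emptyset$, fix $(x,z)$ as in the present case. Given $j$, there are $i$ and $v\perp z$ with $Q_i(v,v)\ne Q_j(v,v)$. Put $v_i=v_j=v$, and use the other $m-2\ge n-2$ vectors to complete a spanning set of $z^\perp$. Then (5.3) holds for this $j$. Since failure of (5.3) is an algebraic condition on the vectors, it can be avoided for all $j$ at once.

Map $M_0$ to $R^{nm}$ by $y_i=\nabla\varphi_i(x)v_i$, and choose a point, with first component $a$, where this mapping has its greatest rank. Nearby, the fiber is a manifold of dimension at least $2n-1-m$. Differentiating $\langle z,V_i(x)\rangle=0$ along the fiber gives
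$$\langle\dot z,v_i\rangle=Q_i(\dot x,v_i)\quad(i=1,\dots,m),\qquad\langle\dot z,z\rangle=0.\tag{5.4}$$
By (5.3) the $v_i$ span $z^\perp$, so $\dot x=0$ implies $\dot z=0$. A small piece of the fiber thus projects diffeomorphically onto a submanifold $Z\subset Z_y$. Also (5.3) shows that (5.4) has no solution with $\dot x=v_j$. In particular no $v_j$ is zero, and (5.2) holds.

*Second case: the $Q_i$ always agree on $z^\perp$.* Since $Q_1=0$, the vector $\nabla^2\varphi_i(x)(v,v)$ is always a multiple of $\nabla\varphi_i(x)v$. Thus $\varphi_i$ carries segments into lines. A diffeomorphism of a ball with this property is the restriction of a projective transformation [11].

Let $\Pi_i$ be the projective hyperplane that $\varphi_i$ sends to infinity. The integral curves of $V_i$ lie on the lines through a point $b_i\in\Pi_i$, and the choice of $y_i$ makes $b_i$ arbitrary in $\Pi_i$. If $n\ge3$, take all the $b_i$ on one projective line, which is possible because a line meets every hyperplane. The $V_i$ then span at most two dimensions at each point. If $n=2$, then $m=2$, and we take $b_1=b_2\in\Pi_1\cap\Pi_2$.

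In either event the fields span $R^n$ nowhere. A piece of a hyperplane transverse to all of them satisfies (5.2).

*Construction of the set.* By (5.2), some linear form vanishes on $T_Z(a)$ and on none of the $V_i(a)$. Change the signs of the $y_i$ so that it is positive on all of them. In suitable smooth coordinates near $a$, we then have $Z\subset\{x_1=0\}$, and each $V_i$ has positive first component. Let $\widehat V_i$ be $V_i$ divided by that component. On a small closed ball about $a$, put
$$K(x)=\operatorname{co}\{\widehat V_1(x),\dots,\widehat V_m(x)\}+|x_1|\,(B\cap e_1^\perp),$$
and extend $K$ by retraction.

Within that ball choose a compact nowhere dense subset of $Z$ having positive measure, relative to $Z$, in every neighborhood of $a$. Adjoin a countable set of other points of $Z$ accumulating exactly on it. The result is a compact set $S$ whose isolated points are dense in $S$. Let $C=C(S,K)$.

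At an isolated point of $S$, Lemma 2 confines the tangent cone to the span of the $V_i$, which is a proper subspace. Since $\Sigma(C)$ is closed, it contains $S$. This gives the dimension assertion.

Lemma 2 also shows that each $V_i$ is tangent near $a$, and that $V_i(x)\in\operatorname{int}T_C(x)$ there when $x_1>0$. An integral curve of $V_i$ starting in $C$ has $x_1>0$ at all small positive times. By (1.1), applied in the chart $\varphi_i$, it enters $\operatorname{int}C$ at once. Thus $\varphi_i(C)$ is locally the epigraph of a continuous function. Finally, intersect $C$ with a small closed ball about $a$ and return to the original coordinates. ∎

**COROLLARY 3.** *Call a family of smooth charts on a ball sufficient if no closed set $C$ is epigraphical in all of them at an accumulation point of $\Sigma(C)$. The least size of a sufficient family is $2n-1$.*

*Proof.* A semialgebraic set of dimension zero is finite, so (a) supplies a sufficient family of that size. A smaller family can be enlarged to $2n-2$ members, and then (b) applies. ∎
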